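# Gumbel Optimal Transport: an Exactly Solvable Model and the Typical Complexity of PDOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast restarted PDHG, the algorithm behind the solver PDOT, converges on $m\times n$ optimal transport problems with i.i.d. Gumbel costs. We first solve this model exactly. For arbitrary marginals, the optimal plan has the same law as the last-in-first-out matching along a random circular order of the sources and sinks. As a by-product, the optimal value of the Gumbel assignment problem has a closed-form law at every size. We then show that, for all non-degenerate marginals, the typical local iteration complexity is $O((m+n)^{1.25}\log\frac1\epsilon)$, against $(m+n)^{1.5}\log\frac1\epsilon$ in the worst case. The exponent $1.25$ is sharp when the masses are comparable. If such marginals have precision $\Delta$, a suitable primal weight reaches the local regime in $\widetilde O((m+n)^{1.5}+(m+n)^{-0.5}/\Delta)$ iterations.

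## 1 Introduction

Discrete optimal transport (OT) looks for the cheapest coupling of two positive probability vectors $f\in\mathbb R^m$ and $g\in\mathbb R^n$:

$$\min_{X\ge0}\ \langle C,X\rangle\quad\text{s.t.}\quad X\mathbf 1_n=f,\quad X^\top\mathbf 1_m=g.\tag{1}$$

Write $N=m+n$. Lu and Yang [11] built the GPU solver PDOT for (1) on the restarted primal-dual hybrid gradient method (PDHG). The method first identifies the support of an optimal plan and then converges linearly. For the second phase they give the data-independent bound $\widetilde O(N^{1.5}\log\frac1\epsilon)$.

That bound comes from total unimodularity: the inverse of a basis matrix has at most $N^2$ nonzero entries, each equal to $\pm1$. However, a basis of (1) is a spanning tree, and the number of nonzero entries is the sum of the depths of its nodes. This sum has order $N^2$ when the tree is a path, as it is for $C_{ij}=(i-j)^2$ with uniform marginals and $n=m+1$. Other trees give much less. This leads to the question studied here:

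> *What is the shape of the optimal tree of a typical OT problem, and what local rate does PDOT have on it?*

We answer it for independent Gumbel costs, the noise distribution of logit models. The marginals are deterministic, and no solution is planted. Table 1 compares the outcome with the worst-case bounds.

| Iterations | Worst case | Gumbel costs |
|---|---|---|
| Local phase, with restarts | $\widetilde O(N^{1.5}\log\frac1\epsilon)$ [11] | $\widetilde\Theta(N^{1.25}\log\frac1\epsilon)$ |
| Local phase, without restarts | $O(N^{3}\log\frac1\epsilon)$ [10] | $\Theta(N^{2.5}\log\frac1\epsilon)$ |
| Before identification | $\widetilde O(N^3H/\Delta)$ [7], [11, Theorem 2] | $\widetilde O(N^{1.5}+N^{-0.5}/\Delta)$ |

*Table 1. The last column assumes non-degenerate marginals with masses of order $1/N$, and its last entry uses primal weight $N$. $H$ is the largest datum. $\Delta$ is the precision of all the data in the middle column, and of the marginals alone in the last.*

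Our contributions are the following.

- We find the exact joint law of the optimal tree, the dual solution and the reduced costs. The optimal plan can be sampled by running a stack along a random order (Section 3.1). Logistic and Laplace costs give the same primal-dual solution asymptotically (Section 3.2).
- We prove that the local sharpness is typically at least of order $N^{-0.75}$, uniformly over non-degenerate marginals, and is of exactly this order when no mass is large. This gives the local rate $N^{1.25}$ (Section 4.1).
- We bound the time to identification, and prove a lower bound of order $N^{1.5}$ on the time needed to come close to the optimal vertex (Section 4.2).

The results concern constant step-sizes and costs with an exponential lower tail. We do not treat uniform, non-negative exponential or geometric costs.

### 1.1 Related literature

**PDHG for linear programming.** Applegate et al. [2] relate the rate of restarted PDHG to sharpness. Hinder [7] bounds the sharpness of totally unimodular programs, and [11] adds the local rate for OT. Xiong [19] expresses the local rate through the optimal basis when the optimum is unique. Liu, Lu and Ge [10] obtain the local rate without restarts, including $O(N^3\log\frac1\epsilon)$ for OT. The reduction to a singular value in Proposition 2 follows these works. The average-case analysis in [20] concerns dense random constraint matrices with planted solutions, so it does not cover (1).

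**Random assignment.** For exponential costs, the limit of the optimal value [1] and its exact mean [9, 15] are classical. Wästlund [18] recently characterized its distribution, and Mordant [13] proved a central limit theorem for uniform costs. Bell and Frieze [3] and Mordant [13] study a random optimal tree by changing variables from the tree costs to the dual potentials. We use the same change of variables. Our observation is that for Gumbel costs the resulting integral factorizes, whatever the marginals. Optimal trees for geometric costs are studied in [5].

**Weighted plane trees.** Kochetkov [8] showed that there are $(N-2)!$ bicolored plane trees with given non-degenerate vertex weights and positive edge weights. S. Lu and Song [12] proved this by encoding the trees as permutations. Our stack construction is a version of their encoding. To our knowledge, its connection with random OT is new.

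### 1.2 Notation

Assume $m,n\ge2$. Rows $i$ are *sources*, columns $j$ are *sinks*, and both are *nodes* of the complete bipartite graph. Node $v$ has mass $b_v$, where $b=(f,g)$, and $d_v$ is its degree in the tree under discussion. Unmarked norms are Euclidean or Frobenius. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors, and $o(1)$ refers to $N\to\infty$.

## 2 Preliminary

Let $c=\mathrm{vec}(C)$ and let $A$ be the node-edge incidence matrix, whose spectral norm is $\sqrt N$. The dual variable is $y=(p,q)$. PDOT takes primal and dual steps $\eta/\omega$ and $\eta\omega$, where $\omega$ is the primal weight. We fix $\eta=1/(2\sqrt N)$ and absorb $\omega$ by setting $x=\omega\,\mathrm{vec}(X)$. Let $z=(x,y)$, and let $\mathcal Z^*$ be the set of optimal pairs.

> **Algorithm 1: restarted PDHG for (1).**
> **Input:** a point $z^{0,0}$ and epoch lengths $K_0,K_1,\dots$
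> In epoch $t$, for $k=0,\dots,K_t-1$:
> $\quad x^{t,k+1}=[x^{t,k}-\eta(c-A^\top y^{t,k})]^+$,
> $\quad y^{t,k+1}=y^{t,k}+\eta\,(\omega b-A(2x^{t,k+1}-x^{t,k}))$.
> Restart from $z^{t+1,0}=\frac1{K_t}\sum_{k=1}^{K_t}z^{t,k}$.

In [11] the epoch lengths are chosen by monitoring the KKT error. We treat them as parameters. Our upper bounds specify a sufficient length, and our local lower bound covers every rule for choosing it.

Let $F(z)=(c-A^\top y+\mathcal N(x),\ Ax-\omega b)$, where $\mathcal N$ is the normal cone of the orthant. This operator is maximal monotone, and one step $z\mapsto z^+$ is characterized by

$$P(z-z^+)\in\eta F(z^+),\qquad P=\begin{pmatrix}I&\eta A^\top\\ \eta A&I\end{pmatrix},\qquad \tfrac12I\preceq P\preceq\tfrac32I.\tag{2}$$

In particular, the step is nonexpansive in $\|z\|_P=(z^\top Pz)^{1/2}$. Write $D(z)$ for the distance from $z$ to $\mathcal Z^*$ in this norm. The following facts are standard [2, 6].

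**Lemma 1.** *For any epoch lengths:*

*(i) $\langle\xi,z^{t+1,0}-z'\rangle\le\|z^{t,0}-z'\|_P^2/(2\eta K_t)$ whenever $\xi\in F(z')$.*

*(ii) For each $z^*\in\mathcal Z^*$, no iterate after $z^{t,0}$ is farther from $z^*$ in the $P$-norm than $z^{t,0}$ is. Moreover, $D(z^{t,0})\to0$.*

*Proof.* Monotonicity and (2) give

$$2\eta\langle\xi,z^+-z'\rangle\le\|z-z'\|_P^2-\|z^+-z'\|_P^2-\|z-z^+\|_P^2.$$

Summing over an epoch proves (i). Taking $z'=z^*$ and $\xi=0$ proves the first claim of (ii). It also gives $\sum_t\|z^{t,1}-z^{t,0}\|_P^2<\infty$, so every cluster point of the bounded sequence $z^{t,0}$ is optimal. ∎

## 3 Optimal transport with Gumbel costs

In this section we compute the law of the optimal solution, and then extend it to some other cost distributions.

### 3.1 Exact solution

**Assumption 1.** The marginals are non-degenerate: no nonempty proper set of nodes has equal source mass and sink mass.

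This holds for almost all marginals, and for uniform marginals with coprime $m,n$. It forces every feasible plan to have connected support. Hence each vertex of the feasible polytope is supported on a spanning tree, and we call these trees *feasible*.

**Assumption 2.** $C_{ij}=\log E_{ij}$, where the $E_{ij}$ are independent standard exponential variables. Equivalently, each cost has density $\varphi(\theta)=\exp(\theta-e^\theta)$.

Positive scaling of $C$ and adding constants to its rows and columns do not change the optimal plan. In particular, the costs may be shifted to be non-negative.

**Definition 1.** Arrange the nodes on a circle. Give heights to the $N$ gaps between them so that, moving clockwise, the height rises by $f_i$ at source $i$ and falls by $g_j$ at sink $j$. Start at a lowest gap with an empty stack and go around once. Each source pushes its mass onto the stack, and each sink takes its demand from the top. The *stack plan* records how much each sink takes from each source.

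**Theorem 1.** *Under Assumptions 1 and 2, almost surely the optimal plan $X^*$ is unique and is supported on a spanning tree $T^*$. The dual solution is unique once normalized by $\sum_je^{q_j^*}=1$, and the reduced costs $s^*_{ij}=C_{ij}-p_i^*-q_j^*$ are positive outside $T^*$. Moreover:*

*(i) For every feasible tree $T$,*

$$\Pr(T^*=T)=\frac{\prod_v(d_v-1)!}{(N-2)!}.$$

*(ii) Given $T^*$, we have $e^{p_i^*}\sim\mathrm{Gamma}(d_i)$ for each $i$ and $(e^{q_j^*})_j\sim\mathrm{Dirichlet}((d_j)_j)$, all independently.*

*(iii) Given $(T^*,p^*,q^*)$, the variables $e^{C_{ij}}-e^{p_i^*+q_j^*}$ with $(i,j)\notin T^*$ are independent standard exponentials.*

*(iv) $X^*$ has the law of the stack plan of a uniformly random circular order.*

**Remark 1.** Part (iv) extends to degenerate marginals by continuity. Almost surely no cycle has zero alternating cost, so the optimal plan is unique for all marginals and continuous in them. The stack plan is continuous too. Its entry $(i,j)$ equals $[h'-h'']^+$, where $h'$ is the lowest height on the clockwise arc from $i$ to $j$, and $h''$ is the larger of the heights just before $i$ and just after $j$.

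**Corollary 1.** *Under Assumption 2 with $m=n$, let $Z_n=\min_\sigma\sum_iC_{i\sigma(i)}$, the minimum being over permutations. For $\theta>-1$,*

$$\mathbb E\,e^{\theta Z_n}=\frac{n!\,\Gamma(1+\theta)^n\,\Gamma(2+\theta)^n}{\Gamma(n+1+n\theta)}.$$

*In particular, $Z_n$ is asymptotically normal with variance $(\pi^2/3-2+o(1))\,n$.*

We prepare the proofs by describing the support of a stack plan. Under Assumption 1 the gaps have distinct heights. Cut the circle at the lowest gap and list the nodes as $v_1,\dots,v_N$. Let $h_k$ be the height after $v_k$, with $h_0=h_N=0$.

For $0<k<N$, let $k^-<k<k^+$ be the nearest gaps on each side that are lower than $k$. The *block* of $k$ is $W_k=\{v_{k^-+1},\dots,v_{k^+}\}$. It begins with a source and ends with a sink. Let $e_k$ be the edge joining these two *end nodes*.

**Lemma 2.** *(i) The support of the stack plan is a spanning tree with edges $e_1,\dots,e_{N-1}$.*

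*(ii) $W_k$ spans a subtree. Deleting $e_k$ splits it into the parts before and after gap $k$, and each part is a block or a single node.*

*(iii) Only the end nodes of $W_k$ can have neighbors outside $W_k$.*

*Proof.* (i) The layer of the stack between heights $\max(h_{k^-},h_{k^+})$ and $h_k$ travels along $e_k$. Conversely, if $i$ supplies $j$, then $(i,j)=e_k$ for the lowest gap $k$ between them. So the support has $N-1$ edges, and it is connected by Assumption 1.

(ii) Every gap $l$ with $k^-<l<k^+$ has $W_l\subseteq W_k$. Thus $W_k$ contains $|W_k|-1$ tree edges and spans a subtree. Each of the two parts, unless it is a single node, is the block of its lowest inner gap.

(iii) The other nodes of $W_k$ only handle layers above height $h_k$. Such layers are pushed and removed within $W_k$. ∎

*Proof of Theorem 1.* A spanning tree $T$ determines potentials through $p_i+q_j=C_{ij}$ on $T$ and $q_n=0$. Almost surely no reduced cost outside $T$ vanishes. By complementary slackness, a feasible tree is then optimal exactly when these reduced costs are all positive, and in that case the solution is unique.

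Fix a feasible $T$. The linear map from $(p,q_1,\dots,q_{n-1})$ to the costs on $T$ has determinant $\pm1$ by total unimodularity. Also, $\Pr(C_{ij}>\theta)=\exp(-e^\theta)$. On the event $T^*=T$, the potentials therefore have density

$$\prod_{(i,j)\in T}e^{p_i+q_j}\ \prod_{i,j}\exp(-e^{p_i+q_j}).$$

Put $U_i=e^{p_i}\sum_le^{q_l}$ and $\pi_j=e^{q_j}/\sum_le^{q_l}$. These are the exponentials of the normalized potentials, and $e^{p_i+q_j}=U_i\pi_j$. The Jacobian determinant of this substitution is $\prod_iU_i\prod_{j=1}^n\pi_j$. In the variables $(U,\pi_1,\dots,\pi_{n-1})$ the density becomes

$$\prod_iU_i^{d_i-1}e^{-U_i}\ \prod_j\pi_j^{d_j-1}.\tag{3}$$

This proves (ii). Integrating (3) and using $\sum_jd_j=N-1$ proves (i). Part (iii) is the memoryless property of the $E_{ij}$.

For (iv), we bound the number of orders that produce a given tree. Consider a subtree with degrees $d'$ and a distinguished node $v$. We claim that at most $d'_v!\prod_{w\ne v}(d'_w-1)!$ orders of its nodes can form a block that spans this subtree and has $v$ as an end node. A single node counts as one order.

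Indeed, the other end node is one of the $d'_v$ neighbors $u$ of $v$. By Lemma 2(ii), the order then consists of two smaller blocks, which span the components left by deleting the edge $uv$. They have $u$ and $v$ as end nodes, and the one containing the source among $u,v$ comes first. By induction there are at most $\prod_w(d'_w-1)!$ possibilities for each $u$. This proves the claim.

The whole list $v_1,\dots,v_N$ is a block, and there are $N-1$ choices for the edge joining its ends. Hence at most $(N-1)\prod_v(d_v-1)!$ circular orders produce $T$. By (i), these bounds sum over the feasible trees to $(N-1)!$, which is the number of circular orders. So every bound is attained, and the two laws agree. ∎

*Proof of Corollary 1.* Give every source mass $1+\varepsilon$, sink $1$ mass $1+n\varepsilon$, and every other sink mass $1$. For small $\varepsilon>0$ these marginals are non-degenerate. A source of degree one must be attached to sink $1$, which has room for only one such source. The source degrees sum to $2n-1$, so exactly one source is a leaf and all others have degree two.

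Conversely, every tree of this form is feasible. When it is rooted at sink $1$, the subtree at a degree-two source has equally many sources and sinks, and the subtree at any non-root sink has one extra sink. Hence all flows are positive.

A feasible tree thus consists of a leaf source and a tree on the sinks whose edges are labeled by the other sources. By the weighted Cayley formula, summing $\prod_j\pi_j^{d_j-1}$ over trees on the sinks gives $\pi_1(\sum_j\pi_j)^{n-2}=\pi_1$. By (3), $\pi\sim\mathrm{Dirichlet}(2,1,\dots,1)$. Independently, $\prod_iU_i$ is a product of $n-1$ independent $\mathrm{Gamma}(2)$ variables and one $\mathrm{Gamma}(1)$ variable.

The feasible trees do not depend on $\varepsilon$, so the potentials remain optimal at $\varepsilon=0$. Hence $e^{Z_n}=\prod_iU_i\prod_j\pi_j$, and taking moments gives the formula. With $\psi$ the digamma function, the $r$-th cumulant is

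$$n\psi^{(r-1)}(1)+n\psi^{(r-1)}(2)-n^r\psi^{(r-1)}(n+1).$$

This is $O(n)$ for each $r\ge2$ and is asymptotic to $(\pi^2/3-2)n$ for $r=2$. Asymptotic normality follows. ∎

### 3.2 Other cost distributions

Call the marginals *$\kappa$-balanced* if $1/(\kappa N)\le b_v\le\kappa/N$ for all $v$. For such marginals, implicit constants may depend on $\kappa$, and only the lower tail of the costs matters.

**Proposition 1.** *Let the marginals be non-degenerate and $\kappa$-balanced. Let the costs be i.i.d. with a density equal to $e^\theta(1+O(e^\theta))$ as $\theta\to-\infty$. These costs can be coupled with Gumbel costs so that the two optimal primal-dual solutions coincide with probability $1-o(1)$.*

Up to shifts and scaling, this covers logistic costs, Laplace costs and the maximization of exponential rewards. The proof uses a bound that is needed again in Section 4.2.

**Lemma 3.** *Under Assumptions 1 and 2 with $\kappa$-balanced marginals, with probability $1-o(1)$,*

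$$\max_vd_v=O(\log N),\qquad\max_{i,j}e^{p_i^*+q_j^*}=O(\log^2N/N).$$

*Proof.* Use Theorem 1(iv), and reveal one at a time the nodes that follow source $i$. The degree $d_i$ counts the gaps at which the height, tracked from just after $i$, attains a new minimum while remaining above the height just before $i$.

At such a gap, the unrevealed nodes have more sink mass than source mass. The next node is therefore a sink with probability at least $1/(1+\kappa^2)$, and in that case the minimum falls by at least $1/(\kappa N)$. After $\lceil\kappa^2\rceil$ such successes the count stops. So $d_i$ has an exponential tail. Sinks are symmetric, and a union bound gives the first claim.

By Theorem 1(ii), given $T^*$ we may write

$$e^{p_i^*+q_j^*}=U_iV_j\Big/\sum_lV_l\tag{4}$$

with independent $U_i\sim\mathrm{Gamma}(d_i)$ and $V_j\sim\mathrm{Gamma}(d_j)$. With probability $1-o(1)$, all of these are $O(\log N)$ and $\sum_lV_l\ge N/2$. ∎

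*Proof of Proposition 1.* Put $\tau=N^{-3/4}$ and truncate each cost to $\min(C_{ij},\log\tau)$. The two truncated laws have squared Hellinger distance

$$\int_{-\infty}^{\log\tau}O(e^{3\theta})\,d\theta+O(\tau^4)=O(\tau^3).$$

For the whole matrices it is $O(mn\tau^3)=o(1)$, so the truncated matrices can be coupled to agree with probability $1-o(1)$. By Lemma 3 we may also assume that the Gumbel potentials satisfy $p_i^*+q_j^*<\log\tau$ for all $i,j$. The two cost matrices then agree on $T^*$, and both exceed $p_i^*+q_j^*$ elsewhere. ∎

## 4 Theoretical guarantees

We now apply Theorem 1 to Algorithm 1, treating first the phase after identification and then the phase before it. Assumptions 1 and 2 are in force throughout.

### 4.1 Local convergence

**Definition 2.** Let $A_{T^*}$ consist of the columns of $A$ indexed by $T^*$. The *local sharpness* $\alpha$ is its smallest singular value. The *slow error* $\mathcal E(z)$ is the $P$-norm of the component of $z-z^*$ in the plane spanned by a fixed right and left singular vector pair for $\alpha$. Set

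$$x_{\min}=\min_{(i,j)\in T^*}X^*_{ij},\qquad s_{\min}=\min_{(i,j)\notin T^*}s^*_{ij},\qquad\delta=\min\{\omega x_{\min},s_{\min}\}.$$

*Identification* has occurred once the current and all later iterates have support $T^*$.

**Theorem 2.** *For any $\omega>0$, identification occurs almost surely after finitely many epochs. Moreover:*

*(i) For all marginals satisfying Assumption 1 and every integer $r\ge1$, with probability at least $1-e^{-2r}$,*

$$1/\alpha\le5\,r^{1/4}N^{0.75}.$$

*On this event, every epoch of length at least $40\,r^{1/4}N^{1.25}$ after identification at least halves $D$.*

*(ii) For every $\kappa$ and $\gamma\in(0,1)$ there is $c_0>0$ with the following property. If $\|b\|_\infty\le\kappa/N$ and $N$ is large enough, then with probability at least $1-\gamma$,*

$$1/\alpha\ge c_0N^{0.75}.$$

*On this event, any sequence of epochs of total length $k$, started at a point $z$ after identification, ends at a point $z'$ with*

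$$D(z')\ge\mathcal E(z)\exp\Big(-\frac{k\log N}{c_0N^{1.25}}\Big).$$

Part (i) gives $O(N^{1.25}\log\frac1\epsilon)$ local iterations, or $O(mnN^{1.25}\log\frac1\epsilon)$ flops, with an epoch length that can be fixed before seeing the data. By part (ii), no restart rule and no constant primal weight gains more than a factor $\log N$, unless the error lies in the codimension-two subspace $\mathcal E=0$.

**Remark 2.** The proof also shows that the local contraction factor without restarts is $\sqrt{1-\eta^2\alpha^2}$, which gives the second row of Table 1. For the costs and marginals of Proposition 1, Theorem 2 holds with an additional failure probability $o(1)$.

The proof has one deterministic step and two estimates on the random tree.

**Proposition 2.** *(i) If $D(z^{t,0})\le\eta\delta/3$, identification has occurred by epoch $t+1$.*

*(ii) After identification, $D\ge\mathcal E$. An epoch of length $K$ multiplies $D$ by at most $2/(K\eta\alpha)$, and multiplies $\mathcal E$ by at least $(\eta\alpha)^{10K\eta\alpha}$.*

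*Proof.* (i) By Lemma 1, all iterates from $z^{t,0}$ on are at Euclidean distance less than $\eta\delta/2$ from $\mathcal Z^*$. So $x-\eta(c-A^\top y)$ differs entrywise from $x^*-\eta s^*$ by less than $\eta\delta$. It is therefore positive on $T^*$ and negative elsewhere.

(ii) The error now evolves linearly. Take a singular value $\sigma$ of $A_{T^*}$ and put $a=\eta\sigma\le1/2$. The primal and dual error coordinates along its singular vectors satisfy

$$u^+=u+aw,\qquad w^+=-au+(1-2a^2)w.$$

For $\zeta=u+(a-\mathrm i\sqrt{1-a^2})\,w$, this reads $\zeta^+=\mu\zeta$, where

$$\mu=1-a^2+\mathrm ia\sqrt{1-a^2},\qquad|\mu|=\sqrt{1-a^2},\qquad|1-\mu|=a.$$

Since $|\zeta|^2=u^2+2auw+w^2$, the quantity $D^2$ is the sum of $|\zeta|^2$ over the singular pairs, and $\mathcal E^2$ is one of the terms.

An epoch multiplies $\zeta$ by $\chi=K^{-1}\sum_{k=1}^K\mu^k$, and $|\chi|=|\mu|\,|1-\mu^K|/(Ka)\le2/(Ka)$. For the lower bound, if $Ka\le1/2$ then $|\chi|\ge1-Ka\ge e^{-2Ka}\ge a^{10Ka}$. Otherwise,

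$$|\chi|\ge\frac{|\mu|(1-|\mu|)}{Ka}\ge a^4e^{-Ka}\ge a^{10Ka}.\qquad∎$$

The first estimate says that the mean depth of the optimal tree is $O(\sqrt N)$, whatever the marginals. It uses a rearrangement of exchangeable increments in the style of Sparre Andersen [17].

**Lemma 4.** *In the stack tree of a uniformly random circular order, let $\Sigma$ be the sum of the distances from all nodes to $v_1$. For every integer $r\ge1$,*

$$(\mathbb E\,\Sigma^{2r})^{1/(2r)}\le7\sqrt r\,N^{1.5}.$$

*Proof.* For $0<k<N$, call a gap $l$ with $k<l<N$ a *right record* of $k$ if it is lower than all of $k,\dots,l-1$. Define left records symmetrically. Let $R_k$ and $L_k$ be their numbers, and put $M_k=\min(L_k,R_k)$. For the lowest gap, set all three to zero.

*Depth is controlled by $M_k$.* Starting from $k$, repeatedly move from the current gap $l$ to the higher of $l^-$ and $l^+$. Stop when the block is the whole list, so that the current edge is $(v_1,v_N)$. A move to the left lands on a left record of $k$ and keeps the sink of the current edge. A move to the right lands on a right record and keeps the source.

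Thus all edges in a run of moves in one direction share a node. There are at most $2M_k+1$ runs, so both endpoints of $e_k$ are within distance $2M_k+2$ of $v_1$. Pairing each node other than $v_1$ with its first edge toward $v_1$ gives

$$\Sigma\le\sum_k(2M_k+2).\tag{5}$$

*Left and right records are rarely both numerous.* Place the nodes uniformly at random in $N$ labeled positions on the circle. Fix the gap at one position, with counts $L,R,M$. We claim that

$$\mathbb E\binom Lr\binom Rr\le\binom Nr.\tag{6}$$

A choice of $r$ right records and $r$ left records cuts out consecutive arcs of lengths $a_1,\dots,a_r$ to the right and $a'_1,\dots,a'_r$ to the left. These arcs are disjoint because both sequences stop before the lowest gap. Read clockwise, each right arc has its strict minimum height at its end, and each left arc has it at its start.

For given lengths, the probability of this last event is unchanged if the arcs are laid out consecutively in the order $a_1,a_1',a_2,a_2',\dots$. The event then says that, for every $l$, the $l$-th segment of length $a_l+a_l'$ has its strict minimum after exactly $a_l$ nodes. For fixed sums $a_l+a_l'$, these events are disjoint, so their probabilities total at most one. The sums are $r$ positive integers with total at most $N$, which leaves at most $\binom Nr$ choices. This proves (6).

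Either $M<r$ or $\binom Mr\ge(M/r)^r$. Hence for $r\le N$,

$$\mathbb EM^{2r}\le r^{2r}\Big(1+\binom Nr\Big)\le(2eNr)^r.$$

For $r>N$ the final bound follows from $M\le N$. Minkowski's inequality applied to (5) finishes the proof. ∎

**Lemma 5.** *For every $\kappa$ and $\gamma\in(0,1)$, if $\|b\|_\infty\le\kappa/N$ and $N$ is large enough, then $\alpha^2=O(N^{-1.5})$ with probability at least $1-\gamma$. The constant depends only on $\kappa$ and $\gamma$.*

*Proof.* We work with the stack tree and use the following invariance principle [4, Theorem 24.1]. If exchangeable increments sum to zero, their squares sum to one, and their largest absolute value tends to zero, then their partial-sum process converges weakly to a Brownian bridge. Since $\|b\|\ge2/\sqrt N$, this applies to the heights divided by $\|b\|$, along any sequence of admissible marginals.

The bridge is continuous and almost surely has positive range. Let $h_{\max}=\max_kh_k$. It follows that for some $c_1>0$ and all large $N$, both of the following hold with probability at least $1-\gamma$:

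- $h_{\max}\ge c_1/\sqrt N$.
- Gaps at most $c_1N$ positions apart on the circle differ in height by less than $h_{\max}/3$.

Let $W$ be the block around the highest gap that is delimited by the nearest gaps of height at most $h_{\max}/3$. Define $W'\subseteq W$ in the same way at level $2h_{\max}/3$. Then $|W'|\ge c_1N$, and the first node of $W$ has index at least $c_1N$.

Take a shortest tree path from the pair of end nodes of $W$ to $W'$, and let $\ell$ be its length. Each node handles an interval of heights of length at most $\kappa/N$, and adjacent nodes have overlapping intervals. Hence $(\ell+1)\kappa/N\ge h_{\max}/3$, which gives $\ell=\Omega(\sqrt N)$.

Deleting the edges of this path leaves $\ell+1$ components. Number them $0,\dots,\ell$ along the path, and let $\phi_v$ be the number of the component containing $v$. By Lemma 2, $\phi=\ell$ on $W'$, while $\phi=0$ on the end nodes of $W$ and outside $W$.

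After changing the signs of the sink coordinates, $A_{T^*}A_{T^*}^\top$ is the Laplacian of $T^*$, and $\alpha^2$ is its spectral gap. Therefore

$$\alpha^2\le\frac{\sum_{(i,j)\in T^*}(\phi_i-\phi_j)^2}{\min_\theta\|\phi-\theta\mathbf 1\|^2}\le\frac{\ell}{c_1N\ell^2/2}=O(N^{-1.5}).\qquad∎$$

*Proof of Theorem 2.* Since $\delta>0$ almost surely, identification follows from Lemma 1(ii) and Proposition 2(i).

By Theorem 1(iv), we may take $T^*$ to be the stack tree. Delete the row of $v_1$ from $A_{T^*}$ to obtain a nonsingular matrix $\hat A$. The column of $\hat A^{-1}$ indexed by $v$ has entries $\pm1$ on the path from $v$ to $v_1$ and zeros elsewhere. Thus

$$\alpha^{-2}\le\|\hat A^{-1}\|_F^2=\Sigma\le N^2.\tag{7}$$

By Lemma 4 and Markov's inequality, $\Pr(\Sigma>25\sqrt rN^{1.5})\le(7/25)^{2r}\le e^{-2r}$. Together with Proposition 2(ii), this proves (i).

On the event of Lemma 5, $\eta\alpha\log(1/(\eta\alpha))=O(N^{-1.25}\log N)$. Multiplying the lower bounds of Proposition 2(ii) over the epochs proves (ii). ∎

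### 4.2 Global complexity with balanced marginals

It remains to see how long the first phase lasts. We take $\omega=N$, which makes the rescaled masses of order one. Implicit constants in this section depend on $\kappa$ and $\gamma$.

**Theorem 3.** *Let the marginals be $\kappa$-balanced, and run Algorithm 1 from the origin with $\omega=N$.*

*(i) Fix $\gamma\in(0,1)$. With probability at least $1-\gamma-o(1)$, there is a length*

$$K=O\big((N^{1.5}+N^{-0.5}/x_{\min})\log^2N\big)$$

*such that every epoch of length at least $K$ at least halves $D$. Identification occurs within $O(\log(N/x_{\min}))$ such epochs.*

*(ii) Suppose the epoch lengths do not depend on $C$, and let $X^k$ be the plan after $k$ steps in total. For fixed $\lambda>0$ and any $k<N^{1.5}/(2\lambda)$,*

$$\Pr\big(\|X^k-X^*\|\le x_{\min}/4\big)\le e^{-\lambda}+o(1).$$

**Remark 3.** If all masses are integer multiples of $\Delta$, then $x_{\min}\ge\Delta$, which gives the last row of Table 1. For uniform marginals with comparable coprime $m$ and $n$, we have $\Delta=1/(mn)$. Theorems 2 and 3 then give a total of

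$$\widetilde O(N^{1.5})+O\big(N^{1.25}\log\tfrac1\epsilon\big)$$

iterations, and their lower bounds match both exponents.

We derive part (i) from quadratic growth of the primal and dual problems. The primal estimate is a quadratic form of the isolation lemma [14]. Its proof adapts the sliding of paraboloids from elliptic regularity theory, as in [16]. Let $\Phi(C)=\prod_{i,j}\varphi(C_{ij})$ be the density of the costs. For any feasible plan $Y$,

$$\frac{\Phi(C+\lambda Y)}{\Phi(C)}=\exp\Big(\lambda-\sum_{i,j}e^{C_{ij}}(e^{\lambda Y_{ij}}-1)\Big).\tag{8}$$

**Lemma 6.** *For $\lambda>0$, each of the following events has probability at least $e^{-\lambda}$:*

*(i) $\langle C,X-X^*\rangle\ge\frac\lambda2\|X-X^*\|^2$ for all feasible $X$.*

*(ii) $s_{\min}>\lambda/N$.*

*Proof.* (i) For a vertex $Y$, let $Q_Y$ be the set of costs for which the inequality holds with $Y$ in place of $X^*$. These sets are disjoint. For any $C'$, the concave function $\langle C',X\rangle-\frac\lambda2\|X\|^2$ is minimized at some vertex $Y$, which means that $C'-\lambda Y\in Q_Y$. So the sets $Q_Y+\lambda Y$ cover the space of costs. The ratio (8) is at most $e^\lambda$, and hence $1\le e^\lambda\sum_Y\Pr(Q_Y)$.

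(ii) By Theorem 1(ii), $G=\sum_{i,j}e^{p_i^*+q_j^*}$ has law $\mathrm{Gamma}(N-1)$. Theorem 1(iii) gives $\Pr(s_{\min}>\theta)\ge\mathbb Ee^{-(e^\theta-1)G}=e^{-(N-1)\theta}$. ∎

For a function $\phi$ on the nodes, write $\mathrm{osc}(\phi)=\max\phi-\min\phi$ and $\mathrm{TV}(\phi)=\sum_{(i,j)\in T^*}|\phi_i-\phi_j|$.

**Lemma 7.** *With probability $1-o(1)$, every $\phi$ with $\phi_i-\phi_j\le s^*_{ij}$ for all sources $i$ and sinks $j$ satisfies*

$$\min_\theta\|\phi-\theta\mathbf 1\|^2\le O(\log N)\,(1+\mathrm{osc}(\phi))\,\mathrm{TV}(\phi).$$

*Proof.* Condition on $T^*$ and put $B=200\log N$. Consider disjoint nonempty node sets $S,S'$ with $|S'|\ge N/2$. Let $\nu$ be the number of tree edges leaving $S$ plus the number leaving $S'$. We claim that, with probability $1-o(1)$, whenever $|S|\ge B\nu$ there are source-sink pairs from $S$ to $S'$ and from $S'$ to $S$ with reduced cost at most $B\nu/|S|$.

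The forest induced on $S$ has at most $\nu$ components, so it has at least $|S|/2$ edges. Its source degrees and its sink degrees therefore each sum to at least $|S|/2$. The same holds for $S'$ with $N/4$ in place of $|S|/2$. By (4) and the Chernoff bounds for gamma variables,

$$\sum_{i\in S,\,j\in S'}e^{p_i^*+q_j^*}\ge\frac{(|S|/4)(N/8)}{2N}=\frac{|S|}{64}$$

except with probability $3e^{-|S|/16}$.

Given the potentials, Theorem 1(iii) shows that the events $s^*_{ij}>\theta$ are independent with probabilities at most $\exp(-\theta e^{p_i^*+q_j^*})$. So each direction of the claim fails with probability at most $4e^{-B\nu/64}$. The edges leaving a set determine it up to complement, so at most $4(2N)^\nu$ pairs have a given $\nu$. A union bound proves the claim.

Now shift $\phi$ to have median zero. For $0<\theta<\max\phi$, take $S=\{\phi>\theta\}$ and $S'=\{\phi\le\theta/2\}$, with edge count $\nu(\theta)$. If $|S|\ge B\nu(\theta)$, the claim gives $\theta/2\le B\nu(\theta)/|S|$. Otherwise we use $\theta\le\mathrm{osc}(\phi)$. In both cases,

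$$\theta\,|\{\phi>\theta\}|\le B\,(2+\mathrm{osc}(\phi))\,\nu(\theta).$$

The left side integrates to $\frac12\|[\phi]^+\|^2$, and $\int\nu(\theta)\,d\theta\le3\,\mathrm{TV}(\phi)$. The negative part is handled by the other direction of the claim. ∎

**Lemma 8.** *In the setting of Theorem 3(i), with probability at least $1-\gamma-o(1)$, every $z$ with $\mathrm{dist}(z,\mathcal Z^*)\le N$ and every $\xi\in F(z)$ satisfy*

$$\mathrm{dist}(z,\mathcal Z^*)\le\Lambda\|\xi\|,\qquad\Lambda=O\big((N+1/(Nx_{\min}))\log^2N\big).$$

*Proof.* Assume the events of Lemmas 3 and 7, both events of Lemma 6 with $\lambda=\gamma/2$, and $\|c\|_\infty=O(\log N)$. Then $1/\delta=O(N+1/(Nx_{\min}))$.

Write $\xi_x=c-A^\top y-s$ and $\xi_y=Ax-Nb$, where $s\ge0$ and $s^\top x=0$. Thus $z$ is optimal for the costs $c-\xi_x$ and the marginals $Nb+\xi_y$. Let $z^*$ be the nearest point of $\mathcal Z^*$, and put $d=\|z-z^*\|$ and $\rho=\|\xi\|$.

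If $\rho\ge1/\kappa$, then $d\le\kappa N\rho$. If $\sqrt N\rho<\delta$, the perturbation changes each flow and each reduced cost of $T^*$ by less than $\delta$. The tree then stays uniquely optimal, and $d\le\rho/\alpha\le N\rho$ by (7). We may therefore assume $\delta/\sqrt N\le\rho<1/\kappa$. Complementarity gives

$$(s^*)^\top x+s^\top x^*=(s^*-s)^\top(x-x^*)=\langle\xi,z-z^*\rangle\le\rho d,\tag{9}$$

and both terms on the left are non-negative.

*Primal error.* Decompose the flow $x-x^*$ into sign-compatible cycles and simple paths. The paths have total weight $\|\xi_y\|_1/2$. Adding only the cycles to $x^*$ gives a feasible $\hat x$, lying entrywise between $x$ and $x^*$, with $\|x-\hat x\|\le N\rho$. Moreover, $c^\top(\hat x-x^*)=(s^*)^\top\hat x\le(s^*)^\top x\le\rho d$. Lemma 6(i), rescaled by $N$, yields

$$\|x-x^*\|^2=O(N\rho d+N^2\rho^2).\tag{10}$$

*Dual error.* Put $\phi_i=p_i-p_i^*-\max_j|(\xi_x)_{ij}|$ and $\phi_j=q_j^*-q_j$. Since $A^\top(y-y^*)=s^*-s-\xi_x$, this function satisfies the hypothesis of Lemma 7. By (9) and Lemma 3,

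$$\mathrm{TV}(\phi)\le\rho d/\delta+O(\sqrt N\rho\log N).$$

Because $\rho<1/\kappa$, every node carries positive mass in $x$, and so has an edge on which $s=0$. Hence $p_i=\min_j((c-\xi_x)_{ij}-q_j)$, and symmetrically for $q_j$. It follows that $(p,-q)$ has oscillation $O(\log N)$. The same is true of $(p^*,-q^*)$, and therefore of $\phi$.

The correction subtracted in $\phi_i$ has norm at most $\rho$. Lemma 7 and the inequality $\sqrt N\rho\le N\rho^2/\delta$ now give

$$\|y-y^*\|^2=O\Big(\rho^2+\frac{\rho d\log^2N}{\delta}+\frac{N\rho^2\log^3N}{\delta}\Big).\tag{11}$$

Adding (10) and (11) and solving for $d$ gives $d=O((N+1/\delta)\log^2N)\,\rho$. ∎

*Proof of Theorem 3.* (i) Work on the event of Lemma 8. There we have $D(0)=O(\sqrt N\log N)$, since $\|x^*\|^2\le\kappa N$ and some optimal dual solution has entries $O(\log N)$.

Consider an epoch of length $K$ from $z$ to $\bar z$. By maximal monotonicity, there are $z'$ and $\xi\in F(z')$ with $P(\bar z-z')=\Lambda\xi$. In the $P$-norm, $z'$ is no farther than $\bar z$ from any optimal point. Thus $\|z-z'\|_P\le2D(z)$, and Lemma 8 applies to $z'$ when $N$ is large. Lemmas 1(i) and 8 give, respectively,

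$$\|\bar z-z'\|_P^2\le\frac{2\Lambda D(z)^2}{\eta K},\qquad D(z')\le\tfrac32\|\bar z-z'\|_P.$$

So $D(\bar z)\le\frac52\|\bar z-z'\|_P\le D(z)/2$ when $K\ge50\Lambda/\eta$. After $O(\log(N/x_{\min}))$ such epochs, Proposition 2(i) applies.

(ii) By (2), a step with cost $c$ equals the step with zero cost applied to $z-\eta P^{-1}(c,0)$. Nonexpansiveness shows that the iterate after $k$ steps is $\sqrt2k\eta$-Lipschitz in $C$, measured in the $P$-norm. Averaging preserves this bound. Hence $X^k$ is $kN^{-1.5}$-Lipschitz in $C$.

For a vertex $Y$, let $G_Y$ be the set of costs for which $X^*=Y$, $\|X^k-Y\|\le x_{\min}/4$, and $e^{C_{ij}}\le N^{-1/2}$ on the support of $Y$. Each of two distinct vertices $Y,Y'$ uses an edge that the other does not. So for $C\in G_Y$ and $C'\in G_{Y'}$,

$$\tfrac12\|Y-Y'\|\le\|X^k(C)-X^k(C')\|<\tfrac1{2\lambda}\|C-C'\|.$$

The translated sets $G_Y+\lambda Y$ are therefore disjoint. On $G_Y$, the ratio (8) is at least $\exp(\lambda-e^\lambda N^{-1/2})$. Consequently $\sum_Y\Pr(G_Y)\le e^{-\lambda}+o(1)$. By Lemma 3, the last condition in the definition of $G_Y$ excludes only an event of probability $o(1)$. ∎
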